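# Sharp Mean-Square Consensusability Limits of LTI Agents Under Spatially Correlated Multiplicative Perturbations of Equal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far spatial correlation can improve the mean-square consensusability of $N$ identical, unstable, single-input agents. The agents measure their states and have no eigenvalue on the unit circle. Their inputs carry multiplicative noises that are i.i.d. in time and have a common variance $\sigma^2$. Two anticorrelated agents are known to tolerate any variance. For $N\ge3$, we prove that no correlation, graph or causal protocol achieves consensus unless $\sigma^2(M^2-1)<(N-1)/(N-2)$, where $M$ is the Mahler measure of an agent. This bound is sharp on the complete graph. We then optimize over correlations of rank at most $d$, on any strongly connected graph with exact hop-by-hop relaying. The supremum of the tolerable values of $1-1/(\sigma^2(M^2-1))$ is exactly $1-\cos(\pi/N)$ for $d=2$, is asymptotic to $2/(N\log N)$ for $d=3$, and has order $1/N$ for fixed $d\ge4$. For independent noises on an undirected graph, it is exponentially small in the diameter.

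**Keywords:** multiplicative uncertainty, spatial correlation, mean-square consensus, Riesz energy

## 1 Introduction

Multiplicative noise is a standard model of fading and packet loss in networked control. With one noisy input, the resulting limitation is well understood. Mean-square stabilization by state feedback is possible exactly when $\sigma^2(M^2-1)<1$, where $M$ is the product of the moduli of the unstable eigenvalues [2]. With several channels, their correlation also matters, and small-gain theorems that account for it are available [1,3,4].

Chen, Ding, Peng, Qi and Chen [1] showed how correlation affects consensus. For two first-order agents with pole $p$, input noises of variance $\sigma^2$ and correlation coefficient $r$, their Theorem 3 reads
$$\tfrac12(1+r)\,\sigma^2(p^2-1)<1. \tag{1}$$
Thus agents that cannot be stabilized individually may still agree, and at $r=-1$ the limitation disappears. We ask how much of this benefit survives in a network.

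Conditions for larger networks have been obtained for prescribed classes of linear protocols [5,6,7]. On the complete graph, any one covariance can be tested by the linear matrix inequality for stochastic state feedback [8]. To our knowledge, the optimum over correlation patterns has not been determined for $N\ge3$.

We solve this extremal problem for noises of equal variance, allowing nonlinear and time-varying protocols. We first derive a variational formula for the threshold on the complete graph. We then represent the noises by points on a sphere and bound the threshold by their Riesz energy. It follows that the best correlation lets $N$ agents tolerate exactly the variance that $N-1$ agents with uncorrelated noises tolerate. Next, we find the optimum when the noises come from $d$ common sources. Four sources achieve the optimal order on every strongly connected graph, and three do not. Finally, we show that distant agents need nearly perfectly dependent noises in their neighborhoods to obtain such a benefit. Dimension-dependent laws for consensus are known from [9], but there the dimension is that of the communication lattice. Here it is the rank of the noise covariance.

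Throughout, $\rho(\cdot)$ is the spectral radius, $\circ$ the Hadamard product, and $\|\cdot\|_F$ the Frobenius norm. Inequalities between symmetric matrices refer to the Loewner order, and those between vectors are entrywise. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top/N$. Logarithms are natural. We use freely Schur's theorem that a Hadamard product of positive semidefinite matrices is positive semidefinite.

## 2 Problem Formulation and Preliminaries

Consider $N\ge2$ agents
$$x_i(k+1)=Ax_i(k)+B\,(1+\Delta_i(k))\,u_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R. \tag{2}$$
Put $\eta=[\Delta_1,\dots,\Delta_N]^\top$ and $w_i=\Delta_iu_i$.

### 2.1 Correlated Multiplicative Uncertainty

**Assumption 1.** The pair $(A,B)$ is stabilizable. The matrix $A$ has no eigenvalue on the unit circle, and $M=\prod_l\max\{1,|\lambda_l(A)|\}>1$.

**Assumption 2.** The vectors $\eta(k)$ are i.i.d., with mean zero and covariance $\sigma^2C$, where $\sigma>0$ and $C_{ii}=1$ for all $i$.

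**Assumption 3.** The agents relay states exactly over a strongly connected directed graph $\mathcal G$. At time $k$, agent $i$ knows $x_j(t)$ for $t\le k-\tau_{ij}$, where $\tau_{ij}=\max\{\operatorname{dist}(j,i)-1,0\}$.

Here $\operatorname{dist}(j,i)$ counts hops from $j$ to $i$. Each agent thus sees the current states of itself and its in-neighbors. A matrix $C$ of rank at most $d$ is the Gram matrix of unit vectors $g_1,\dots,g_N\in\mathbb R^d$. In that case $\Delta_i(k)=\sigma g_i^\top\xi(k)$ almost surely, for a vector $\xi(k)$ of $d$ common sources.

We measure the noise level by
$$\theta=1-\frac1{\sigma^2\gamma},\qquad \gamma=M^2-1 .$$
An isolated agent is stabilizable exactly when $\theta<0$. A positive $\theta$ is the fraction of the variance that exceeds this limit.

### 2.2 Mean-Square Consensusability

**Definition 1.** A *protocol* chooses each $u_i(k)$ as a measurable function of what agent $i$ knows, with $\mathbb E[u_i(k)^2]<\infty$. The network is *mean-square consensusable* if some protocol gives $\mathbb E|x_i(k)-x_j(k)|^2\to0$ for all $i,j$ and all initial states.

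We need three standard facts. The first is the minimum-energy Riccati solution [2,10].

**Lemma 1.** *Under Assumption 1, there is $X\ge0$ such that*
$$X=A^\top XA-A^\top XB(1+B^\top XB)^{-1}B^\top XA,\qquad B^\top XB=\gamma,$$
*and $A_K=A-BK$ is Schur stable for $K=B^\top XA/(1+\gamma)$.*

Substitution gives
$$X=A_K^\top XA_K+K^\top K=A_K^\top XA, \tag{3}$$
$$(Ax+Bu)^\top X(Ax+Bu)+u^2=x^\top Xx+(1+\gamma)(u+Kx)^2 . \tag{4}$$

The second fact is the Perron–Frobenius theorem for the semidefinite cone (see [1, Lemmas 2 and 3]).

**Lemma 2.** *Let a linear map $\mathcal T$ on symmetric matrices preserve positive semidefiniteness. Then $\rho(\mathcal T)$ is an eigenvalue of $\mathcal T$. If $\mathcal T(U)\le\alpha U$ for some $U>0$, then $\rho(\mathcal T)\le\alpha$.*

The third is the sufficiency part of the small-gain theorem [1,3].

**Lemma 3.** *Consider $\psi(k+1)=F\psi(k)+Gw(k)$, $u=H\psi$, $w=\operatorname{diag}(\eta)u$. Let $F$ be Schur stable, and let $\eta$ be i.i.d. with mean zero and covariance $\Pi$. Put $G_k=HF^kG$ and $\mathcal T(U)=\sum_{k\ge0}G_k(\Pi\circ U)G_k^\top$. If $\rho(\mathcal T)<1$, the loop is exponentially mean-square stable.*

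*Proof.* The $w(k)$ are martingale differences with covariance $\Pi\circ\mathbb E[u(k)u(k)^\top]$. Hence $U_T=\sum_{k<T}\mathbb E[u(k)u(k)^\top]$ satisfies $U_T\le U^0+\mathcal T(U_T)$, where $U^0$ is the corresponding infinite sum for the free response. Iteration bounds $U_T$ uniformly in $T$, so $\sum_k\mathbb E|\psi(k)|^2<\infty$ for every $\psi(0)$. The second moment of $\psi$ obeys a finite-dimensional linear recursion, so it decays exponentially. ∎

Define
$$\mathcal D(Z)=\sum_{i,j}(1-C_{ij})Z_{ij}^2,\qquad \mu(v)=\min_{\substack{Z=Z^\top\ne0\\ Zv=0}}\frac{\mathcal D(Z)}{\|Z\|_F^2},\qquad \theta^*(C)=\sup_{v>0}\mu(v). \tag{5}$$
Clearly $\theta^*(C)\ge0$, and $|\theta^*(C)-\theta^*(C')|\le\max_{i,j}|C_{ij}-C'_{ij}|$.

**Theorem 1.** *Under Assumptions 1–3, mean-square consensusability requires*
$$\theta<\theta^*(C). \tag{6}$$
*On the complete graph, (6) is also sufficient, and consensus is achieved by*
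$$u_i=K\sum_jc_j(x_j-x_i) \tag{7}$$
*for some $c>0$ with $c^\top\mathbf 1=1$.*

*Proof.* For any real $c$ with $c^\top\mathbf 1=1$, put
$$Q=I-\mathbf 1c^\top,\qquad \mathcal T_c(U)=Q(C\circ U)Q^\top .$$
Suppose first that $c>0$, and let $v_i=\sqrt{c_i}$ and $R=I-vv^\top$. The substitution $Z=\operatorname{diag}(v)U\operatorname{diag}(v)$ turns $\mathcal T_c$ into $Z\mapsto R(C\circ Z)R$. This map takes values in $\{Z=Z^\top:Zv=0\}$. On that space it is self-adjoint, with quadratic form $\|Z\|_F^2-\mathcal D(Z)$. Lemma 2 gives
$$\rho(\mathcal T_c)=1-\mu(v). \tag{8}$$

Sufficiency. Under (7), the errors $e_i=x_i-\sum_jc_jx_j$ satisfy
$$u_i=-Ke_i,\qquad e_i(k+1)=A_Ke_i(k)+B\,(Qw(k))_i .$$
By (3), $\sum_k(KA_K^kB)^2=\gamma$. The operator in Lemma 3 is therefore $\sigma^2\gamma\,\mathcal T_c=\mathcal T_c/(1-\theta)$. By (8), its spectral radius is below one when $\mu(v)>\theta$.

Necessity. We may assume $\theta\ge0$. Put $\lambda=1-\theta\in(0,1]$, and let $\mathcal P=\{P\ge0:P\mathbf 1=0,\ \operatorname{tr}P=1\}$.

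We claim that no $P\in\mathcal P$ satisfies $C\circ P\ge\lambda P$. Otherwise, let $V(x)=x^\top(P\otimes X)x$. For any protocol, the conditional mean of $V(x(k+1))$ given the past is
$$V\big((I\otimes A)x+(I\otimes B)u\big)+\lambda^{-1}u^\top(C\circ P)u .$$
The last term is at least $u^\top Pu$. Write $P$ as a sum of matrices $aa^\top$, and apply (4) to each pair $(\sum a_ix_i,\sum a_iu_i)$. This shows that $\mathbb E[V(x(k))]$ is nondecreasing. Since $V$ is nonzero and depends only on differences of states, consensus fails. The claim follows.

By compactness,
$$\max_{P\in\mathcal P}\ \min_{U\ge0,\ \operatorname{tr}U=1}\operatorname{tr}\big(U(C\circ P-\lambda P)\big)<0 .$$
The minimax theorem yields $U\ge0$ with $y^\top(C\circ U)y<\lambda\,y^\top Uy$ for all nonzero $y\perp\mathbf 1$. After a small perturbation, $U>0$ and the inequality holds with some $\lambda'\in(0,\lambda)$ in place of $\lambda$. Choose $c=U^{-1}\mathbf 1/(\mathbf 1^\top U^{-1}\mathbf 1)$. The range of $Q^\top$ is $\mathbf 1^\perp$, so
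$$\mathcal T_c(U)\le\lambda'QUQ^\top=\lambda'\Big(U-\frac{\mathbf 1\mathbf 1^\top}{\mathbf 1^\top U^{-1}\mathbf 1}\Big)\le\lambda'U .$$
Hence $\rho(\mathcal T_c)<\lambda\le1$.

It remains to prove $c>0$, and this is where equal variances are used. Let $D=\operatorname{diag}(c)$, so that $Q^\top DQ=D-cc^\top$. Since $C_{ii}=1$, every $Y\ge0$ satisfies
$$\operatorname{tr}(D\,\mathcal T_c(Y))=\operatorname{tr}(DY)-c^\top(C\circ Y)c\le\operatorname{tr}(DY).$$
As $\mathcal T_c^k(Y)\to0$, we obtain $\operatorname{tr}(DY)\ge0$. Taking for $Y$ the projector on the $i$th coordinate gives $c_i\ge0$. If $c_i=0$, that projector is a fixed point of $\mathcal T_c$, which is impossible. Thus $c>0$, and (8) gives $\mu(v)>\theta$. ∎

## 3 Main Results

We now optimize over the correlation. Theorems 2 and 3 do not depend on the noise law beyond Assumption 2: the impossibility statements hold for every such law, and the protocols work for every such law.

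### 3.1 Arbitrary Correlation

Suppose $C_{ij}<1$ for all $i\ne j$. Put
$$W_{ij}=\frac1{1-C_{ij}}=\frac2{|g_i-g_j|^2}\quad(i\ne j),\qquad W_{ii}=0,\qquad \Lambda=\operatorname{diag}(W\mathbf 1)-W .$$
The Laplacian $\Lambda$ depends only on the noise. Its trace is twice the Riesz energy $\sum_{i\ne j}|g_i-g_j|^{-2}$. Comparing entries gives
$$C\circ\Lambda=\Lambda-I+NJ. \tag{9}$$

**Theorem 2.** *If $C_{ij}=1$ for some $i\ne j$, then $\theta^*(C)=0$. Otherwise,*
$$\frac1{\lambda_{\max}(\Lambda)}\le\theta^*(C)\le\frac{N-1}{\operatorname{tr}\Lambda}\le\frac1{N-1}. \tag{10}$$
*Moreover, $\theta^*(C)=1/(N-1)$ if and only if $C_{ij}=-1/(N-1)$ for all $i\ne j$.*

*Proof.* Fix $v>0$. If $C_{ij}=1$, take a nonzero $y\perp v$ supported on $\{i,j\}$. Then $\mathcal D(yy^\top)=0$, so $\mu(v)=0$.

Otherwise, define
$$Z_{ij}=-W_{ij}\quad(i\ne j),\qquad Z_{ii}=\sum_jW_{ij}\,v_j/v_i .$$
Then $Zv=0$ and $\mathcal D(Z)=\operatorname{tr}\Lambda$. Also,
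$$\operatorname{tr}Z=\sum_{i<j}W_{ij}\Big(\frac{v_j}{v_i}+\frac{v_i}{v_j}\Big)\ge\operatorname{tr}\Lambda .$$
Since $Z$ has rank at most $N-1$, we have $\|Z\|_F^2\ge(\operatorname{tr}\Lambda)^2/(N-1)$. This proves the middle inequality.

The Cauchy–Schwarz inequality gives the last one:
$$\operatorname{tr}\Lambda\ge\frac{N^2(N-1)^2}{\sum_{i\ne j}(1-C_{ij})}=\frac{N^2(N-1)^2}{N^2-\mathbf 1^\top C\mathbf 1}\ge(N-1)^2 .$$
Equality forces all off-diagonal entries of $C$ to equal $-1/(N-1)$.

For the first inequality, take $c=\mathbf 1/N$. By (9),
$$\mathcal T_c(\Lambda)=\Lambda-(I-J)\le\big(1-1/\lambda_{\max}(\Lambda)\big)\Lambda .$$
As $\Lambda$ is positive definite on $\mathbf 1^\perp$, Lemma 2 on that subspace and (8) give the bound.

Finally, if all off-diagonal entries equal $r<1$, then $\Lambda=N(I-J)/(1-r)$. The first two bounds in (10) coincide, and
$$\theta^*(C)=(1-r)/N. \tag{11}$$
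Setting $r=-1/(N-1)$ completes the proof. ∎

The first two bounds in (10) are modeled on the comparison between hitting times and Dirichlet eigenvalues of reversible Markov chains [11, Ch. 3]. For $N=2$, formula (11) recovers (1).

**Corollary 1.** *Let $N\ge3$. Under Assumptions 1–3, the network is mean-square consensusable for some correlation matrix and some graph if and only if*
$$\sigma^2(M^2-1)<\frac{N-1}{N-2}. \tag{12}$$

Unlimited cancellation is therefore confined to two agents. By (11), uncorrelated noises have $\theta^*=1/N$. On the complete graph, the best correlation thus compensates for exactly one additional agent.

### 3.2 Correlation of Bounded Rank

The optimal correlation in Theorem 2 has rank $N-1$, and protocol (7) uses the complete graph. We now limit the rank and allow any graph. Fix $(A,B)$ and let $\sigma$ vary. Denote by $\Theta_d(\mathcal G)$ the supremum of the values of $\theta$ for which the network is consensusable for some $C$ of rank at most $d$. Put
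$$L_h=\frac{(A^hB)^\top X(A^hB)}{\gamma},\qquad \kappa_3=\tfrac12\log N,\qquad \kappa_d=\frac{d-2}{d-3}\quad(d\ge4).$$
By (4), $L_h\ge L_0=1$. For first-order agents, $L_h=p^{2h}$.

**Theorem 3.** *Let $N\ge3$, and let Assumptions 1–3 hold.*

*(i) $\Theta_1(\mathcal G)=0$ and $\Theta_2(\mathcal G)=1-\cos(\pi/N)$.*

*(ii) $\displaystyle\Theta_3(\mathcal G)=\frac{2+o(1)}{N\log N}$.*

*(iii) For fixed $d\ge4$,*
$$\frac{1-o(1)}{(\kappa_d+L_{d-2}-1)N}\le\Theta_d(\mathcal G)\le\frac{1+o(1)}{\kappa_dN}.$$
*If every agent has at least $d-1$ in-neighbors other than itself, then $\displaystyle\Theta_d(\mathcal G)=\frac{d-3+o(1)}{(d-2)N}$.*

*The terms $o(1)$ tend to zero as $N\to\infty$, uniformly over $\mathcal G$.*

The proof uses two lemmas. The first shows that agents can reconstruct distant disturbances before any message about them arrives.

**Lemma 4.** *Let $C$ be the Gram matrix of distinct unit vectors in $\mathbb R^d$, and let $h\ge0$. Suppose that, for every $i$, the vectors $g_j$ with $\operatorname{dist}(j,i)\le h+1$ span $\mathbb R^d$. Then the network is mean-square consensusable if*
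$$\theta<\frac1{\lambda_{\max}(\Lambda)+N(L_h-1)+1}. \tag{13}$$
*If $h=0$, it is consensusable whenever $\theta<\theta^*(C)$.*

*Proof.* **Step 1: a control law with delay $h$.** Write $L=L_h$ and $\bar w=\mathbf 1^\top w/N$, with $\bar w=0$ at negative times. Consider
$$u_i=-K(x_i-z),\qquad z(k+1)=Az(k)+L^{-1}A^hB\,\bar w(k-h),\qquad z(0)=0. \tag{14}$$
The errors $e_i=x_i-z$ obey
$$e_i(k+1)=A_Ke_i(k)+Bw_i(k)-L^{-1}A^hB\,\bar w(k-h).$$
Together with the delay line, they form a loop as in Lemma 3, with $G_k=-a_kI+L^{-1}b_kJ$. Here $a_k=KA_K^kB$, while $b_k=KA_K^{k-h}A^hB$ for $k\ge h$ and $b_k=0$ otherwise. By (3),
$$\sum a_k^2=\gamma,\qquad \sum b_k^2=\gamma L,\qquad \sum a_kb_k=(A_K^hB)^\top XA^hB=\gamma .$$
Consequently,
$$(1-\theta)\mathcal T(U)=V-L^{-1}(JV+VJ-JVJ),\qquad V=C\circ U .$$
Take $U=\Lambda+(N(L-1)+1)I>0$. By (9), $V=U-I+NJ$, and hence $V\mathbf 1=NL\mathbf 1$. Therefore
$$(1-\theta)\mathcal T(U)=U-I\le\big(1-1/\lambda_{\max}(U)\big)U .$$
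Under (13), Lemmas 2 and 3 give exponential mean-square stability. For the last assertion of the lemma, use (7) in place of (14).

**Step 2: nonzero inputs.** Whenever the law prescribes $u_i(k)=0$, apply $2^{-k}$ instead. This adds to the closed loop a forcing term of $L^2$ norm $O(2^{-k})$, which is independent of $\eta(t)$ for $t>k$. By variation of constants and Minkowski's inequality, the errors still tend to zero in mean square.

**Step 3: implementation on $\mathcal G$.** All agents first apply zero input for $N$ steps. Each then knows all initial states, and hence all current states. Restart the clock.

We show by induction on $t$ that every agent can compute $w(t)$ and $x(t+1)$ by time $t+1+h$. Agent $i$ already has $x(t)$ and the earlier values of $w$, so it can compute $u(t)$. By time $t+1+h$, it has received $x_j(t+1)$ for all $j$ within $h+1$ hops. Since $Bu_j(t)\ne0$, equation (2) reveals $\Delta_j(t)$ for these $j$. The spanning hypothesis determines $\xi(t)$, and with it $w(t)$ and $x(t+1)$.

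At time $k$, every agent therefore knows $z(k)$, and also $x(k)$ if $h=0$. These are the data needed for (14) and (7), respectively. ∎

The second lemma is geometric. Part (a) is the classical lower bound on Riesz energy [12], whose short proof we include. Part (b) controls the largest eigenvalue of $\Lambda$ with the same leading constant.

**Lemma 5.** *Fix $d\ge3$ and let $N\to\infty$.*

*(a) Any $N$ distinct unit vectors in $\mathbb R^d$ satisfy $\operatorname{tr}\Lambda\ge(1-o(1))N^2\kappa_d$.*

*(b) There are $N$ unit vectors in $\mathbb R^d$, any $d$ of them linearly independent, with $\lambda_{\max}(\Lambda)\le(1+o(1))N\kappa_d$.*

*Proof.* Let $\nu$ be the uniform probability measure on the unit sphere. For a unit vector $g$, the variable $t=g^\top y$ has density proportional to $(1-t^2)^{(d-3)/2}$ under $\nu$. It is uniform on $[-1,1]$ when $d=3$. For $d\ge4$, a beta integral gives $\int(1-t)^{-1}d\nu=\kappa_d$.

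Put $\varepsilon=N^{-1/(d-1)}$ and $\delta=\varepsilon^2$, so that $1/\delta=o(N\kappa_d)$. Define, including on the diagonal,
$$W^\delta_{ij}=\frac1{1+\delta-C_{ij}}=\sum_{q\ge0}\frac{C_{ij}^q}{(1+\delta)^{q+1}} .$$
By Schur's theorem, $W^\delta\ge0$.

(a) Expanding $\|\sum_ig_i^{\otimes q}-N\int y^{\otimes q}d\nu\|^2\ge0$ gives $\sum_{i,j}C_{ij}^q\ge N^2\int t^qd\nu$. Hence
$$\operatorname{tr}\Lambda\ge\sum_{i\ne j}W^\delta_{ij}\ge N^2\int\frac{d\nu}{1+\delta-t}-\frac N\delta .$$
The integral equals $\frac12\log(2N+1)$ for $d=3$, and it tends to $\kappa_d$ for $d\ge4$.

(b) We use the following partition theorem [13]. There are $a,b>0$, depending only on $d$, such that for all large $N$ the sphere splits into $N$ cells of measure $1/N$, each having diameter at most $b\varepsilon$ and containing a cap of radius $a\varepsilon$.

Choose $g_i$ within $a\varepsilon/2$ of the center of the $i$th cap, so that any $d$ of the chosen vectors are independent. The caps of radius $a\varepsilon/2$ about the $g_i$ are disjoint. If $g_j$ is the $k$th nearest point to $g_i$, comparison of volumes gives
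$$W_{ij}=O\big(\delta^{-1}k^{-2/(d-1)}\big). \tag{15}$$

We first bound the row sums of $W$. Fix $\beta>b+1$. The points within $\beta\varepsilon$ of $g_i$ contribute $O_\beta(1/\delta)$. For any other point $g_j$ and any $y$ in its cell,
$$\varepsilon\le|g_i-y|\le(1+b/\beta)|g_i-g_j| .$$
Therefore
$$\sum_jW_{ij}\le O_\beta(1/\delta)+(1+b/\beta)^2N\int_{1-t\ge\delta/2}\frac{d\nu}{1-t}.$$
The integral equals $\frac12\log(4N)$ for $d=3$, and it is at most $\kappa_d$ for $d\ge4$. Letting $N\to\infty$ and then $\beta\to\infty$, we see that all row sums are at most $(1+o(1))N\kappa_d$.

Now write $W=W^\delta-\delta^{-1}I+\Xi$. The symmetric matrix $\Xi$ has zero diagonal, and
$$0\le\Xi_{ij}=W_{ij}\frac{\delta}{\delta+1-C_{ij}}\le\delta^{1/4}W_{ij}^{5/4}\qquad(i\ne j).$$
By (15), its row sums are $O(\delta^{-1}\sum_{k<N}k^{-5/(2d-2)})$. This is $O(N)$ for $d=3$ and $o(N)$ for $d\ge4$, so $\|\Xi\|=o(N\kappa_d)$. Since $W^\delta\ge0$,
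$$\lambda_{\max}(\Lambda)\le\max_i\sum_jW_{ij}+\delta^{-1}+\|\Xi\|\le(1+o(1))N\kappa_d .\qquad∎$$

*Proof of Theorem 3.* **Case I: $d=1$.** Two of the $g_i\in\{\pm1\}$ coincide, so Theorems 1 and 2 force $\theta<0$. For $\theta<0$, the law $u_i=-Kx_i$ stabilizes every agent.

**Case II: $d=2$.** For the upper bound, Theorem 2 lets us assume that the $g_i$ are distinct. Regard them as unit complex numbers, and put $\Omega=\operatorname{diag}(g_1,\dots,g_N)$. Then
$$\mathcal D(Z)=\tfrac12\|\Omega Z-Z\Omega\|_F^2 .$$
Fix $v>0$. We use the Laurent polynomial filtration that underlies CMV matrices [14]:
$$\mathcal K_f=\operatorname{span}_{\mathbb C}\{\Omega^lv:|l|\le f\},\qquad \mathcal K_{-1}=\{0\}.$$
By the Vandermonde determinant, $\dim\mathcal K_f=\min\{2f+1,N\}$ for $f\ge0$. For $0\le f\le\lfloor N/2\rfloor$, let $P_f$ be the orthogonal projector on $\mathcal K_f\ominus\mathcal K_{f-1}$. It is real, because each $\mathcal K_f$ is closed under conjugation.

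We have $\Omega^{\pm1}\mathcal K_f\subset\mathcal K_f+\mathbb C\,\Omega^{\pm(f+1)}v$. Thus $\Omega$ is block tridiagonal, and the blocks $P_{f+1}\Omega P_f$ and $P_f\Omega P_{f+1}$ have rank at most one. They are contractions, so their Frobenius norms are at most one.

Take $s_f=\sin(\pi f/N)$ and $Z=\sum_fs_fP_f$. Then $Zv=0$. Using $s_{N-f}=s_f$ and the ranks of the $P_f$, we obtain $\|Z\|_F^2=\sum_{f=0}^{N-1}s_f^2$ and
$$\mathcal D(Z)\le\sum_{f=0}^{\lfloor N/2\rfloor-1}(s_{f+1}-s_f)^2=\frac12\sum_{f=0}^{N-1}(s_{f+1}-s_f)^2=\Big(1-\cos\frac\pi N\Big)\|Z\|_F^2 .$$
Theorem 1 now gives $\Theta_2\le1-\cos(\pi/N)$.

For the lower bound, let the $g_i$ be the $N$th roots of unity, and take $c=\mathbf 1/N$. The vectors $\phi_l=\Omega^l\mathbf 1/\sqrt N$, $0\le l<N$, are orthonormal. The matrix $Z=\sum_{l=1}^{N-1}s_l\phi_l\phi_l^{\mathrm H}$ is real and is positive definite on $\mathbf 1^\perp$. Since
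$$C\circ Z=\tfrac12(\Omega Z\Omega^{\mathrm H}+\Omega^{\mathrm H}Z\Omega),$$
we have $\mathcal T_c(Z)=\cos(\pi/N)Z$. Lemma 2 and (8) give $\theta^*(C)\ge1-\cos(\pi/N)$.

Given $\theta<1-\cos(\pi/N)$, perturb the points slightly so that no two are parallel. By continuity, $\theta<\theta^*(C)$ still holds. Every agent has an in-neighbor, so Lemma 4 applies with $h=0$.

**Case III: $d\ge3$.** The upper bounds follow from Theorems 1 and 2 and Lemma 5(a). For the lower bounds, take the vectors of Lemma 5(b). When $N\ge d$, strong connectivity places at least $d$ agents within $d-1$ hops of each agent, counting the agent itself. Lemma 4 therefore applies with $h=d-2$. Under the in-degree condition, it applies with $h=0$. Substitution in (13) gives the stated bounds. For $d=3$, the delay term $N(L_1-1)$ is negligible compared with $N\log N$. ∎

### 3.3 Weak Long-Range Dependence

The correlations in Theorem 3 allow the noises in one neighborhood to determine those in every other. We now show that, without nearly perfect dependence of this kind, distance imposes an exponential penalty.

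Let $\ell_s$ be the largest constant such that $(A^s)^\top XA^s\ge\ell_sX$. By (3) and (4), $\ker X$ is the stable subspace of $A$, so $\ell_s$ grows exponentially in $s$. For first-order agents, $\ell_s=p^{2s}$.

Let $\eta^{(i)}$ collect the $\Delta_j$ with $\operatorname{dist}(j,i)\le s$. The *maximal correlation* of two random vectors is the supremum of the correlation coefficients between square-integrable functions of them [15].

**Theorem 4.** *Let Assumptions 1–3 hold, and let $s\ge1$. Suppose that $\eta^{(i)}(0)$ and $\eta^{(j)}(0)$ have maximal correlation $\varrho<1$ for some agents $i,j$. Then mean-square consensusability requires*
$$\theta<\frac2{2+(1-\varrho)(\ell_s-1)}. \tag{16}$$

*Proof.* Assume $\theta>0$ and that a protocol achieves consensus. Passing to the quotient by $\ker X$ in the state equations, we may take $X>0$ and $A^{-1}$ Schur stable. Choose $x_i(0)\ne x_j(0)$. Write $\|y\|^2=\mathbb E[y^\top Xy]$, and let $\mathcal F_k$ be generated by $\eta(0),\dots,\eta(k-1)$. Below, $l\in\{i,j\}$.

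**Step 1: the common trajectory.** Since $|C_{ij}|\le\varrho$,
$$\|x_i(k+1)-x_j(k+1)\|^2\ge\sigma^2\gamma(1-\varrho)\,\mathbb E[u_i(k)^2+u_j(k)^2].$$
Thus $u_l(k)\to0$ in $L^2$. By (2), $A^{-k}x_l(k)$ converges in $L^2$, and the limit $\zeta$ is the same for both agents. Set
$$y_l(k)=x_l(k)-A^k\mathbb E[\zeta|\mathcal F_k]=-\sum_{t\ge k}A^{k-t-1}B\,\mathbb E[u_l(t)|\mathcal F_k],$$
$$m(k)=A^{k+1}\big(\mathbb E[\zeta|\mathcal F_{k+1}]-\mathbb E[\zeta|\mathcal F_k]\big).$$
Then
$$y_l(k+1)=Ay_l(k)+Bu_l(k)+n_l(k),\qquad n_l=Bw_l-m, \tag{17}$$
where $n_l$ is a martingale difference. Both $y_l(k)$ and $m(k)$ tend to zero in $L^2$. By (4),
$$\|y_l(k+1)\|^2-\|y_l(k)\|^2=\|n_l\|^2-\mathbb E[u_l^2]+(1+\gamma)\mathbb E[(u_l+Ky_l)^2], \tag{18}$$
with the right side evaluated at time $k$. Since $\mathbb E[u_l^2]=(1-\theta)\|Bw_l\|^2$,
$$\|n_l\|^2-\mathbb E[u_l^2]\ge\theta\|Bw_l\|^2-2\|Bw_l\|\|m\|+\|m\|^2\ge(1-1/\theta)\|m\|^2. \tag{19}$$

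**Step 2: unobserved increments.** We split the noise according to when it becomes available, as in decentralized control with delays [16]. By induction, $x_a(k)$ can depend on $\Delta_b(t)$ only if $t+1+\operatorname{dist}(b,a)\le k$, and $u_a(k)$ only if $t+1+\tau_{ab}\le k$. Hence, for $k\le t+s$, the input $u_l(k)$ depends on $\eta(t)$ only through $\eta^{(l)}(t)$.

Define the orthogonal projections
$$\mathcal Q_{l,t}f=\mathbb E[f|\mathcal F_{t+1}]-\mathbb E[f|\mathcal F_t,\eta^{(l)}(t)],$$
and put $m_l(t)=\mathcal Q_{l,t}m(t)$. The ranges for different $t$ are orthogonal. The projection $\mathcal Q_{l,t}$ annihilates $y_l(t)$, $w_l(t)$, all $u_l(k)$ with $k\le t+s$, and all $n_l(k)$ with $k>t$. For $k=t+1+q$ with $0\le q<s$, equation (17) therefore gives
$$\mathcal Q_{l,t}\big(u_l(k)+Ky_l(k)\big)=-KA^qm_l(t).$$
By (4), $(1+\gamma)K^\top K=A^\top XA-X$. Bessel's inequality and a telescoping sum over $q$ yield
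$$(1+\gamma)\sum_{k<T}\mathbb E[(u_l(k)+Ky_l(k))^2]\ge(\ell_s-1)\sum_{t<T-s}\|m_l(t)\|^2. \tag{20}$$

**Step 3: summation.** On centered functions of $\eta(t)$, conditioning on $\eta^{(i)}(t)$ and on $\eta^{(j)}(t)$ defines two orthogonal projections whose product has norm $\varrho$. Their sum thus has norm at most $1+\varrho$. Applying this conditionally on $\mathcal F_t$ to the entries of $X^{1/2}m(t)$ gives
$$\|m_i(t)\|^2+\|m_j(t)\|^2\ge(1-\varrho)\|m(t)\|^2 .$$
Combining this with (18)–(20) and $m(t)\to0$, we find, as $T\to\infty$,
$$\sum_l\big(\|y_l(T)\|^2-\|y_l(0)\|^2\big)\ge\Big(2-\frac2\theta+(1-\varrho)(\ell_s-1)\Big)\sum_{t<T-s}\|m(t)\|^2-o(1).$$
If (16) fails, the coefficient on the right is nonnegative. Since $y_l(T)\to0$, this forces $y_i(0)=y_j(0)=0$, contradicting $x_i(0)\ne x_j(0)$. ∎

For independent noises on an undirected graph of diameter $D\ge3$, Theorem 4 applies with $\varrho=0$ and $s=\lceil D/2\rceil-1$. On a path, the tolerable $\theta$ is then exponentially small in $N$. Four suitably mixed common sources raise it to order $1/N$.

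## 4 Illustrative Example

**Example 1.** Take $N=21$ agents with $A=2$ and $B=1$ on an undirected path. An isolated agent is stabilizable exactly when $\sigma^2<1/3$.

| Noise | Condition | Status |
|---|---|---|
| One common source | $\theta<0$ | necessary and sufficient |
| Independent | $\theta<2/(4^9+1)\approx7.6\times10^{-6}$ | necessary |
| $C_{ij}=\cos(2\pi(i-j)/21)$ | $\theta<1-\cos(\pi/21)\approx0.0112$ | necessary and sufficient |
| Any correlation | $\theta<1/20$ | necessary |

At $\sigma^2=0.336$ we have $\theta\approx0.0079$. Consensus is then possible with the two-source correlation, but impossible with one source or with independent noises. For $\sigma^2\ge20/57\approx0.351$, it is impossible for every correlation and every graph.

**Example 2.** Equal variances cannot be dropped from Corollary 1. Let $\Delta_i=\sigma_i\xi$, where $\xi$ is a scalar noise of unit variance and the $\sigma_i>0$ are distinct. On the complete graph, use (7) with
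$$c_i=\frac{\sigma_i^{N-1}}{\prod_{j\ne i}(\sigma_i-\sigma_j)} .$$
With $S=\operatorname{diag}(\sigma_i)$, partial fractions give
$$\det(zI-QS)=\prod_i(z-\sigma_i)\Big(1+\sum_i\frac{c_i\sigma_i}{z-\sigma_i}\Big)=z^N .$$
Setting $z=0$ confirms that $c^\top\mathbf 1=1$. The operator in Lemma 3 is $U\mapsto\gamma(QS)U(QS)^\top$, which is nilpotent. Consensus therefore holds however large the variances are. These weights have mixed signs, which the proof of Theorem 1 excludes for equal variances with $\theta\ge0$.

## 5 Conclusion

For input noises of equal variance, we have determined how far the two-agent correlation benefit in [1] extends. For three or more agents, the exact limit over all correlations, graphs and protocols is (12). The optimum for two noise sources is exact, and that for three is asymptotically exact, on every strongly connected graph. Four sources are necessary and sufficient for the optimal order $1/N$.

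For $d\ge4$, the leading constant remains open when some in-degree is below $d-1$. Our protocols for general graphs are nonlinear and rely on exact state transmission. We do not know whether linear protocols attain the same orders.
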